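\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}

\title{A Short Proof of FDR Control for Online Hierarchical Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many screening problems, candidates from different groups arrive one by one and must be judged before their responses are known. Sun, Yu, Ming and Jing (2026) proposed \textit{Online Hierarchical Selection} (OHS) for this task and proved that it controls the false discovery rate under hierarchical exchangeability. The difficult step concerns the between-group e-value, which ranks a candidate against null representatives that need not be exchangeable with it. We give a simpler, self-contained proof under the same assumptions. It rests on one observation: a rank e-value stays valid when the non-null members of an exchangeable calibration set are deleted or replaced by arbitrary points. The within-group e-value arises by deletion. The between-group e-value arises by replacement, once each representative is drawn as the first null in a shuffled list. No conditional law given the data has to be derived. The argument also covers the feedback version of OHS, allows other sampling rules, and yields valid e-values that are never smaller than those of OHS.
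\end{abstract}

\section{Introduction}\label{sec:intro}

A screening system often has to pick promising candidates from a stream while their outcomes are still unknown. The candidates may also belong to groups with different distributions:
\begin{itemize}
\item In \textit{patient recruitment}, each hospital serves its own population.
\item In \textit{drug screening}, binding affinities depend on the protein being targeted.
\item In \textit{pollution monitoring}, readings from one station share local conditions.
\end{itemize}
The aim in each case is to keep the proportion of wrong selections small without modeling the groups.

For exchangeable data, conformal selection \citep{jin2023} turns any prediction model into a selection rule that controls the false discovery rate (FDR). Online versions were studied by \citet{xu2024}, \citet{liu2026} and \citet{lu2026}. For grouped data, \citet{dunn2023} and \citet{lee2023} constructed prediction sets, and \citet{lee2025} developed offline selection based on e-values. Recently, \citet{sun2026} treated grouped streams. Their procedure, Online Hierarchical Selection (OHS), averages a within-group and a between-group e-value and passes the result to online e-BH \citep{fischer2026}. Their main result, Theorem~3.3, says that the averaged e-value is valid and that OHS controls the FDR at every time.

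The difficulty lies in the between-group e-value. It compares the candidate with one null calibration point from each other group that has one. Which groups take part thus depends on the data and on the calibration sizes, and the points being compared need not be exchangeable, even given that the candidate is null. The only earlier proof we know is that of \citet[Appendix~A]{sun2026}. It conditions on the unordered collection of unordered groups and bounds the hypergeometric probability that a group supplies a null. It then couples the availability indicators and the null scores with auxiliary draws, bounds the random normalizing factor, and averages over which group contains the candidate. The within-group e-value has its own conditional rank calculation.

In this paper, we replace both calculations with one short lemma: \emph{the non-null members of an exchangeable calibration set may be deleted, or replaced by anything}. Deleting them gives the within-group e-value. For the between-group e-value, shuffle each group's calibration points and take the first null as its representative. Now hold the shuffles fixed. The heads of the lists are exchangeable with the candidate, and a head differs from the representative only if it is non-null. So the lemma applies again. The unordered groups, the hypergeometric bound and the conditional laws needed to justify the coupling all drop out.

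Several ingredients come from earlier work. The idea of comparing the null representatives with one unrestricted observation per group is already present in the coupling of \citet{sun2026}. Taking one observation per group to recover exchangeability is due to \citet{dunn2023} and was used for selection by \citet{lee2025}. Scanning a shuffled list is ordinary rejection sampling. The symmetry step that ends the proof of our lemma is the basic argument of conformal e-prediction \citep{gammerman1998,vovk2025}, and our use of monotone scores follows \citet{jin2023}. The passage from e-values to the FDR is standard \citep{wang2022,xu2024,fischer2026}, and we include it for completeness. Our contribution is the replacement lemma and the reduction of both e-values to it. The proofs invoke no outside result.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:method} describes the procedures and states the lemma and the guarantees. Section~\ref{sec:ext} records two consequences of the argument, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:ohs} contains the entire proof of the main theorem, and Appendices~\ref{app:ohsf} and~\ref{app:ext} prove the remaining statements.

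\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{sun2026}. Observation $i$ consists of a pair $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ and a group label $L_i\in[K]$. The indices $-T_0<i\le0$ are calibration points. The indices $1\le t\le T$ are candidates, whose responses are hidden on arrival. Given a threshold function $c$, put $\theta_i=\ind\{Y_i\ge c(X_i)\}$ and call $i$ \emph{null} if $\theta_i=0$. For a selection set $\calR_t\subseteq[t]$, define
\[
 \FDP(t)=\frac{\sum_{i\in\calR_t}(1-\theta_i)}{|\calR_t|\vee1},
 \qquad \FDR(t)=\E[\FDP(t)].
\]
The requirement is that $\FDR(t)\le\alpha$ for all $t$, where $\alpha\in(0,1)$ is given.

\subsection{Hierarchical Streaming Data}

The observations are read from an array $\calZ=(Z_{k,j})_{k\in[K],\,j\le n_k}$: the $j$-th arrival with label $k$ is $Z_{k,j}$. The row lengths $n_k$ may be random and may depend on the entries. Each row is almost surely long enough to supply its arrivals.

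\begin{assumption}[Hierarchical exchangeability]\label{ass:he}
The law of $\calZ$ is unchanged by
\textup{(a)} permuting the entries of any one row, conditionally on the length of that row, and by
\textup{(b)} permuting the rows.
\end{assumption}

\begin{assumption}[Content-free arrival order]\label{ass:flow}
The label sequence $(L_i)_{-T_0<i\le T}$ is independent of $\calZ$.
\end{assumption}

\subsection{Scores and Ties}

Fix a score function $V:\mathcal X\times\mathbb R\to\mathbb R$, and write $V_i=V(X_i,Y_i)$ and $\widehat V_i=V(X_i,c(X_i))$. The score is \emph{monotone} if it is nondecreasing in its second argument. In that case $V_i\le\widehat V_i$ for every null $i$.

As in \citet[Appendix~A.1]{sun2026}, ties are broken by i.i.d.\ continuous marks, independent of everything else, with one mark serving both $V_i$ and $\widehat V_i$. We regard the mark as part of $Z_i$. This preserves both assumptions and the inequality $V_i\le\widehat V_i$, and different observations then have different scores almost surely. Some such convention is needed, since otherwise a constant score would rank every candidate first.

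\section{Methodology}\label{sec:method}

Section~\ref{sec:ohs} treats OHS, and Section~\ref{sec:ohsf} treats its feedback version. Both procedures, and the guarantees we reprove for them, are due to \citet{sun2026}. Theorems~\ref{thm:within}--\ref{thm:ohs} carry the same numbers as in their paper.

\subsection{Online Hierarchical Selection}\label{sec:ohs}

A statistic $E\ge0$ is a \emph{valid e-value} for candidate $t$ if $\E[(1-\theta_t)E]\le1$. The two statistics used by OHS have a common form. For a nonempty set $S$ of indices other than $t$ and an integer $r\ge1$, let
\begin{equation}\label{eq:rank}
 e_t(S,r)=\frac{1+|S|}{\min\{r,1+|S|\}}\,
 \ind\Bigl\{1+\sum_{i\in S}\ind\{V_i<\widehat V_t\}\le r\Bigr\},
\end{equation}
and let $e_t(\varnothing,r)=0$.

\begin{lemma}[Replacement]\label{lem:replace}
Let $V$ be monotone. Let $P$ be a nonrandom set of indices other than $t$ such that $(Z_i)_{i\in P\cup\{t\}}$ is exchangeable, and let $N$ be the set of nulls in $P$. Let $r=\rho(|N|)$ for a fixed function $\rho$ with positive integer values. Then $e_t(S,r)$ is a valid e-value for every random set $S\not\ni t$ such that
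\begin{equation}\label{eq:replace}
 N\subseteq S\qquad\text{and}\qquad |S|\le|P|.
\end{equation}
\end{lemma}

Condition~\eqref{eq:replace} says that $S$ is obtained from $P$ by deleting or replacing non-nulls. The replacements may depend on all of the data, including the candidate.

\paragraph{Within-group e-values.}
Let $\calC_k=\{i\le0:L_i=k\}$, and let $\calN_k$ be the set of nulls in $\calC_k$. For a fixed $q_w\in(0,1]$, define
\begin{equation}\label{eq:within}
 E_{t,w}=e_t(\calN_{L_t},r_w),\qquad r_w=\lceil q_w(1+|\calN_{L_t}|)\rceil.
\end{equation}
Since $q_w\le1$, the denominator in \eqref{eq:rank} is $r_w$, as in the original definition.

\begin{theorem}[Within-group validity]\label{thm:within}
If Assumptions~\ref{ass:he}--\ref{ass:flow} hold and $V$ is monotone, then $E_{t,w}$ is a valid e-value.
\end{theorem}

\paragraph{Between-group e-values.}
From each nonempty $\calN_k$ with $k\ne L_t$, draw one \emph{representative} uniformly, independently across groups. Let $S_t$ be the set of representatives. For a fixed $q_b\in(0,1]$, define
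\begin{equation}\label{eq:between}
 E_{t,b}=e_t(S_t,r_b),\qquad r_b=\lceil q_bK\rceil.
\end{equation}

\begin{theorem}[Between-group validity]\label{thm:between}
If Assumptions~\ref{ass:he}--\ref{ass:flow} hold and $V$ is monotone, then $E_{t,b}$ is a valid e-value.
\end{theorem}

\paragraph{Averaging and online e-BH.}
Fix weights $a_t\in[0,1]$, and weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. The default in OHS is $a_t=(T_0+t-1)/(T_0+t-1+K^2)$, but any choice is allowed. Put
\begin{equation}\label{eq:mix}
 E_t=a_tE_{t,w}+(1-a_t)E_{t,b}.
\end{equation}
Let $k_t^*$ be the largest $k\in\{0,\dots,t\}$ such that at least $k$ indices $i\le t$ satisfy $\alpha\gamma_ikE_i\ge1$. OHS selects
\begin{equation}\label{eq:select}
 \calR_t=\{i\le t:\alpha\gamma_ik_t^*E_i\ge1\}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:ohs}
If Assumptions~\ref{ass:he}--\ref{ass:flow} hold and $V$ is monotone, then every $E_t$ is a valid e-value, and OHS satisfies $\E[\sup_t\FDP(t)]\le\alpha$. In particular, the FDR is at most $\alpha$ at every fixed time and at every stopping time.
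\end{theorem}

\begin{remark}[Exact averaging and centering]\label{rem:variants}
Theorems~\ref{thm:between} and~\ref{thm:ohs} remain true under either or both of the refinements in \citet[Remarks~3.5--3.6]{sun2026}. \emph{Exact averaging} replaces $E_{t,b}$ by its mean $\overline E_{t,b}$ over the draw of the representatives. \emph{Centering} fixes an integer $u\le\min_k|\calC_k|$ and computes an offset $\widehat\mu_k$ from the first $u$ observations of group $k$, by the same rule in every group. In the between-group comparison, these observations are dropped and $\widehat\mu_k$ is subtracted from all scores in group $k$.
\end{remark}

\subsection{Online Hierarchical Selection with Feedback}\label{sec:ohsf}

Suppose now that each decision is final and that $\theta_t$ is revealed just after it. OHS with feedback (OHSF) makes three changes to \eqref{eq:rank}--\eqref{eq:mix}. It uses $\{i<t:L_i=k\}$ in place of $\calC_k$, it uses $\widehat V_i$ in place of $V_i$, and it applies exact averaging, with or without centering. Call the resulting average $\overline E_t$. Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. Starting from $\calR_0=\varnothing$, OHSF adds $t$ to the selection set exactly when
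\begin{equation}\label{eq:lond}
 U_t\le\min\{\alpha,\ \alpha\gamma_t(1+|\calR_{t-1}|)\}\,\overline E_t.
\end{equation}
The next statement contains Theorem~3.8 of \citet{sun2026}.

\begin{theorem}\label{thm:ohsf}
If Assumptions~\ref{ass:he}--\ref{ass:flow} hold, then OHSF satisfies $\E[\sup_t\FDP(t)]\le\alpha$, whether or not $V$ is monotone.
\end{theorem}

\section{Extensions}\label{sec:ext}

The proof gives two further results with almost no extra work. Throughout this section, Assumptions~\ref{ass:he}--\ref{ass:flow} hold and $V$ is monotone.

\subsection{Selection under Other Sampling Rules}

The representatives need not be uniform, nor independent across groups.

\begin{proposition}\label{prop:order}
At time $t$, arrange each nonempty $\calC_k$ with $k\ne L_t$ in a list, and take the first null in each list, if there is one, as its representative. If the labels and lists are jointly independent of $\calZ$, then Theorems~\ref{thm:between} and~\ref{thm:ohs} still hold.
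\end{proposition}

Independent uniform shuffles give OHS. Reverse chronological order gives a rule without sampling, which uses the most recent calibration null of each group.

\subsection{Selection with Larger E-values}

The most favorable replacement for a non-null is a point that never outranks the candidate. With $P$ and $N$ as in Lemma~\ref{lem:replace}, this suggests the statistic
\begin{equation}\label{eq:star}
 e_t^*(P,r)=\frac{1+|P|}{\min\{r,1+|N|\}}\,
 \ind\Bigl\{1+\sum_{i\in N}\ind\{V_i<\widehat V_t\}\le r\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:larger}
In the setting of Proposition~\ref{prop:order}, let $P_t$ be the set of first entries of the lists, and put
\[
 E_t^*=a_t\,e_t^*(\calC_{L_t},r_w)+(1-a_t)\,e_t^*(P_t,r_b).
\]
Then $E_t^*$ is a valid e-value and $E_t^*\ge E_t$. Online e-BH applied to $(E_t^*)$ satisfies $\E[\sup_t\FDP(t)]\le\alpha$, and at each time $t$ its selection set contains $\calR_t$.
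\end{proposition}

The within-group term is the normalization variant in \citet[Appendix~D.3]{sun2026}. The between-group term is a fixed-rank relative of the subsampling e-value of \citet{lee2025}. Counting non-nulls in the sample size but not in the rank is the idea behind the clipped score of \citet{jin2023}. The point of the proposition is the pathwise comparison with OHS.

\section{Discussion}\label{sec:disc}

Both e-values of OHS are ordinary rank e-values whose non-null calibration points have been deleted or replaced. The hierarchical assumption serves only to supply two exchangeable sets containing the candidate: one inside a row of the array, and one that meets each row at most once. Random group sizes, unequal calibration sizes and groups without nulls therefore need no separate treatment.

We have not revisited the uniformly randomized e-BH rule of \citet{sun2026}, which takes valid e-values as its input, or the extensions in their Section~4. It would be useful to measure how much power Proposition~\ref{prop:larger} gains in practice.

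\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs for OHS}\label{app:ohs}

In proving the theorems we condition on the label sequence. By Assumption~\ref{ass:flow}, this leaves the law of $\calZ$ unchanged. Each index then refers to a fixed position of the array, and that position exists almost surely.

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:lemma}
\begin{proof}
Let $n$ be the number of nulls in $P\cup\{t\}$. Let $W$ consist of the $\min\{\rho(n-1),n\}$ of these nulls that have the lowest scores $V_i$, with $W=\varnothing$ if $n=0$.

Suppose that $(1-\theta_t)e_t(S,r)>0$. Then $t$ is null, so $n=1+|N|$ and $V_t\le\widehat V_t$. As $N\subseteq S$, fewer than $r$ members of $N$ have scores below $V_t$. Hence $t\in W$, and $|W|=\min\{r,1+|N|\}\le\min\{r,1+|S|\}$. Since $|S|\le|P|$, we have in all cases
\begin{equation}\label{eq:key}
 (1-\theta_t)\,e_t(S,r)\le(1+|P|)\,\frac{\ind\{t\in W\}}{|W|\vee1}.
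\end{equation}
The rule defining $W$ treats all members of $P\cup\{t\}$ alike. By exchangeability, the $1+|P|$ ratios $\ind\{i\in W\}/(|W|\vee1)$ therefore have the same mean. Their sum is at most $1$, so the right side of \eqref{eq:key} has mean at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:within}}\label{app:within}
\begin{proof}
Take $P=\calC_{L_t}$. The positions in $P\cup\{t\}$ lie in one row, so their entries are exchangeable by Assumption~\ref{ass:he}(a). Apply Lemma~\ref{lem:replace} with $S=N=\calN_{L_t}$ and $\rho(m)=\lceil q_w(1+m)\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:between}}\label{app:between}
\begin{proof}
List each nonempty $\calC_k$, $k\ne L_t$, in uniformly random order, independently of the other lists and of $\calZ$. Given the data, all nulls in a list are equally likely to be its first null. We may therefore take $S_t$ to be the set of first nulls.

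Condition on the lists, which leaves the law of $\calZ$ unchanged, and let $P$ be the set of their first entries. Each list contributes one index to $P$ and at most one to $S_t$, and a first entry that is null is also a first null. Thus $S=S_t$ satisfies \eqref{eq:replace}.

The positions in $P\cup\{t\}$ are fixed and lie in distinct rows. By Assumption~\ref{ass:he}(a), swapping each of them with the first position of its row preserves the law of $\calZ$. So $(Z_i)_{i\in P\cup\{t\}}$ has the law of $(Z_{L_i,1})_{i\in P\cup\{t\}}$, which is exchangeable by Assumption~\ref{ass:he}(b). Apply Lemma~\ref{lem:replace} with $\rho\equiv r_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ohs}}\label{app:main}
\begin{proof}
By Theorems~\ref{thm:within} and~\ref{thm:between}, $\E[(1-\theta_t)E_t]\le a_t+(1-a_t)=1$. The definition of $k_t^*$ gives $|\calR_t|\ge k_t^*$, so every $i\in\calR_t$ satisfies $1/|\calR_t|\le\alpha\gamma_iE_i$. Hence
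\[
 \sup_t\FDP(t)\le\alpha\sum_i\gamma_i(1-\theta_i)E_i,
\]
and the right side has mean at most $\alpha$.
\end{proof}

\section{Proofs for the Refinements and OHSF}\label{app:ohsf}

\subsection{Proof of Remark~\ref{rem:variants}}
\begin{proof}
For centering, delete the first $u$ entries of each row $k$ and append $\widehat\mu_k$ to the features of its remaining entries. Permuting those entries does not alter $\widehat\mu_k$, and permuting the rows carries the offsets along. The new array therefore satisfies Assumption~\ref{ass:he}. It is a function of $\calZ$, so it is independent of the labels. The score $V(x,y)-\mu$ is monotone in $y$, and Theorem~\ref{thm:between} applies.

For exact averaging, $\overline E_{t,b}$ is the conditional mean of $E_{t,b}$ given the array and the labels, which determine $\theta_t$. Thus $\E[(1-\theta_t)\overline E_{t,b}]=\E[(1-\theta_t)E_{t,b}]\le1$. In both cases Appendix~\ref{app:main} applies, since it uses only validity.
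\end{proof}

\subsection{Proof of Theorem~\ref{thm:ohsf}}
\begin{proof}
Fix $t$ and regard all earlier observations as calibration points; the assumptions are unaffected. Use the score $(x,y)\mapsto V(x,c(x))$, which is constant in $y$ and hence monotone. Theorems~\ref{thm:within}--\ref{thm:between} and Remark~\ref{rem:variants} then show that $\overline E_t$ is valid.

Let $\delta_i$ indicate that $i$ is selected. If $\delta_i=1$, then $|\calR_t|\ge1+|\calR_{i-1}|$ for all $t\ge i$. Given the data and $U_1,\dots,U_{i-1}$, rule \eqref{eq:lond} selects $i$ with probability at most $\alpha\gamma_i(1+|\calR_{i-1}|)\overline E_i$. Therefore
\[
 \E\Bigl[\sup_t\FDP(t)\Bigr]
 \le\sum_i\E\Bigl[\frac{(1-\theta_i)\delta_i}{1+|\calR_{i-1}|}\Bigr]
 \le\alpha\sum_i\gamma_i\,\E[(1-\theta_i)\overline E_i]\le\alpha.\qedhere
\]
\end{proof}

\section{Proofs for the Extensions}\label{app:ext}

\subsection{Proof of Proposition~\ref{prop:order}}
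\begin{proof}
Conditioning on the labels and lists leaves the law of $\calZ$ unchanged. The last two paragraphs of Appendix~\ref{app:between} use nothing else about how the lists were chosen. So $E_{t,b}$ is valid, and Appendix~\ref{app:main} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:larger}}
\begin{proof}
Under \eqref{eq:replace}, comparing the numerators, denominators and indicators in \eqref{eq:rank} and \eqref{eq:star} gives $e_t(S,r)\le e_t^*(P,r)$. Hence $E_t\le E_t^*$.

Define $W$ as in Appendix~\ref{app:lemma}. If $(1-\theta_t)e_t^*(P,r)>0$, then $t$ is null and fewer than $r$ members of $N$ have scores below $V_t$. So $t\in W$ and $|W|=\min\{r,1+|N|\}$, and \eqref{eq:key} holds with $e_t^*(P,r)$ on the left. The required exchangeability for $P=\calC_{L_t}$ and $P=P_t$ was checked in Appendices~\ref{app:within} and~\ref{app:between}. Thus $E_t^*$ is valid, and Appendix~\ref{app:main} gives the FDR bound. Finally, increasing the e-values cannot decrease $k_t^*$, so it cannot remove an index from the set \eqref{eq:select}.
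\end{proof}

\end{document}
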